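\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}

\title{\LARGE \bf Barrier-Based Formation Control in Three Dimensions Is Trap-Free
for All Targets and Distance Barriers Exactly on Cactus Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the interaction graphs on which displacement-based formation control with barrier-Lyapunov functions converges from almost every initial condition. The robots are double integrators. Each edge carries a quadratic formation error and an analytic distance barrier, strictly monotone on either side of the desired distance, that keeps the two neighbors apart and within range. In three dimensions, convergence is almost global for all targets, distance limits and such barriers if and only if the graph is a cactus, i.e., no edge lies on two cycles. In the plane, the graph must be a tree. On every other graph, for an open set of targets, sufficiently stiff barriers trap an open set of initial conditions. For unit edge gains in three dimensions and a fixed ratio $R$ of range to safety distance, we also prove that building the graph from chains of at least $m$ edges always rules out traps if and only if $m\ge 2R+2$. Finally, we give a reconfiguration rule for open teams in three dimensions that keeps the graph a cactus. Given collision-free admissible targets, it completes any finite list of arrivals and departures for almost all initial data.
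\end{abstract}

\section{INTRODUCTION}
In an open multi-robot system, robots join and leave during the mission, and the interaction graph has to be rebuilt accordingly. If connectivity is to be kept, a new link must be formed before the one it replaces is released. Cycles therefore appear even in teams that normally operate over a tree. Meanwhile, neighbors must neither collide nor move out of range. It is then important to know which graphs can be used without the risk that these constraints hold the team in a wrong configuration.

Open networks were modeled as switched systems in \cite{xue}, and inter-robot constraints were added in \cite{open} by means of barrier-Lyapunov functions (BLFs). \c{S}ekercio\u{g}lu, De Carli and Dimarogonas \cite{source} extend this approach to formations of double integrators, with a formation manager that creates \emph{prospective edges}. Their stability result concerns initial conditions below a saddle level of the potential. They recall from \cite{tac} that the BLF of one edge has only two critical points, the desired displacement and a saddle. On a tree the edge vectors are independent, so this excludes undesired local minima. Around a cycle they are coupled, and it does not. Almost-everywhere stability over general connected graphs is nevertheless stated in \cite{tac,acc} and in the abstract of \cite{source}.

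Global results that depend on the graph are known for other controllers. For distance-based gradient laws, trees are singled out in \cite{dj}, and almost-global convergence is proved for planar triangulated formations in \cite{cbb} and for a tetrahedron with a pendant robot in \cite{pham}. In \cite{lifted}, a change of coordinates removes the undesired equilibria of range-constrained planar formations on trees, and cycles are left open. In low-rank optimization, local minima are often excluded by moving into an unused dimension \cite{journee}. For distance geometry on complete graphs, they disappear once enough dimensions are added \cite{snl,doubling}. A ring of four or more robots, however, can already span $\RR^3$.

In this paper, we characterize the graphs on which the controller of \cite{source} is almost globally convergent for all targets and barriers. In $\RR^3$ they are the cactus graphs, and in $\RR^2$ the trees (Theorems~\ref{thm:cactus} and~\ref{thm:converse}). The main step shows that a ring in $\RR^3$ has no undesired local minimum, whatever its length, target and edge gains. The converse shows that, for this potential, almost-everywhere convergence cannot hold on all connected graphs. Since it allows a large ratio $R$ between the distance limits, we also fix $R$ and find the exact length, $2R+2$, from which chains of degree-two robots with unit gains exclude traps in $\RR^3$ (Theorem~\ref{thm:chains}). We then apply the characterization to open teams and exhibit a four-robot trap with the barrier, distance limits and gains simulated in \cite{source}.

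We use the language of stresses from rigidity theory \cite{connelly}. A dual form of the second-order condition is also exploited, for a different cost, in \cite{doubling}. Our traps build on the classical reflection ambiguity of distance constraints \cite{hendrickson}.

\textit{Notation:} $|\cdot|$ is the Euclidean norm, $|\cdot|_F$ the Frobenius norm, and $\hat z:=z/|z|$. ``Almost every'' refers to Lebesgue measure.

\section{Model and Problem Formulation}
We consider $N\ge2$ robots with dynamics
\begin{equation}\label{eq:model}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad x_i,v_i,u_i\in\RR^n,
\end{equation}
where $n\in\{2,3\}$. Stacked vectors are written $x,v,u$.

\subsection{Interaction topology and inter-robot constraints}
The robots interact over a simple undirected graph $\GG$. For each arbitrarily oriented edge $\varepsilon_k=(i,j)$, let $\delta_k:=x_i-x_j$ and $d_k:=|\delta_k|$. Given $0<d_{\min}<d_{\max}$, the admissible set is
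\[
\mathcal I:=\{x:\ d_{\min}<d_k<d_{\max}\ \text{for all }k\},
\]
and $R:=d_{\max}/d_{\min}$. As in \cite{source}, the constraints concern neighbors only. The desired formation, or \emph{target}, is a configuration $x^d$. We write
\[
p_k:=\delta_k(x^d),\qquad \ell_k:=|p_k|,\qquad e_k:=\delta_k-p_k,
\]
and we stack the errors $e_k$ in $e$.

\begin{ass}\label{ass:graph}
The graph $\GG$ is connected and $x^d\in\mathcal I$.
\end{ass}

A connected graph is a \emph{cactus} if each edge lies on at most one cycle. A \emph{chain} is a path whose interior vertices have degree two in $\GG$.

\subsection{Problem formulation}
\begin{defin}
A closed loop is \emph{almost globally convergent} if $e(t)\to0$ and $v(t)\to0$ for almost every initial state in $\mathcal I\times\RR^{nN}$. A \emph{trap} is a nonempty, open, forward invariant set of states on which $|e|$ is bounded away from zero.
\end{defin}

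A trap precludes almost-global convergence. Our objective is to find the graphs for which the controller below is almost globally convergent for every choice of distance limits, target and barriers.

\section{Control Design}
\subsection{Constrained formation control}
Given edge gains $g_k>0$, define
\begin{equation}\label{eq:W}
Q(x):=\frac12\sum_k g_k|e_k|^2,\quad W(x):=Q(x)+\sum_kB_k(d_k).
\end{equation}

\begin{ass}\label{ass:barrier}
Each $B_k$ is real analytic on $(d_{\min},d_{\max})$, tends to $+\infty$ at both ends, and satisfies $B_k(\ell_k)=0$ and $(d-\ell_k)B_k'(d)>0$ for $d\ne\ell_k$.
\end{ass}

Assumptions~\ref{ass:graph} and~\ref{ass:barrier} are in force throughout. The simulations of \cite{source} use $g_k=1$ and the weight recentered barrier \cite{feller}
\begin{equation}\label{eq:log}
B_k(d)=\kappa_{1,k}\ln\frac{d_{\max}^2-\ell_k^2}{d_{\max}^2-d^2}
+\kappa_{2,k}\ln\frac{d^2(\ell_k^2-d_{\min}^2)}{\ell_k^2(d^2-d_{\min}^2)},
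\end{equation}
where
\[
\kappa_{1,k}=\frac{d_{\min}^2}{2\ell_k^2(\ell_k^2-d_{\min}^2)},\qquad
\kappa_{2,k}=\frac1{2(d_{\max}^2-\ell_k^2)}.
\]
Its derivative with respect to $d^2$ is strictly increasing and vanishes at $\ell_k^2$, so Assumption~\ref{ass:barrier} holds.

Let $L$ be the Laplacian of $\GG$, let $k_1,k_2,k_3>0$, and put $D:=(k_2L+k_3I_N)\otimes I_n$. The backstepping law of \cite{source} is
\[
v^*=-k_1\nabla W,\quad \tilde v=v-v^*,\quad u=-D\tilde v-\nabla W+\dot v^*.
\]
It gives the closed loop
\begin{equation}\label{eq:loop}
\dot x=-k_1\nabla W+\tilde v,\qquad \dot{\tilde v}=-D\tilde v-\nabla W,
\end{equation}
along which $V:=W+\frac12|\tilde v|^2$ satisfies
\begin{equation}\label{eq:Vdot}
\dot V=-k_1|\nabla W|^2-\tilde v^\top D\tilde v .
\end{equation}

\subsection{Open-team reconfiguration}\label{sec:manager}
We modify the manager of \cite{source} so that a cactus remains a cactus, prospective edges included. The manager acts at periodic sampling instants and serves one request at a time.

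\subsubsection{Prospective edges}
Fix $\epsilon_\rho>0$. A prospective edge may be assigned to a pair with $d_k>d_{\min}$. Its upper limit is $d_{\max}+\rho_k$, where $\rho_k$ is the least nonnegative integer multiple of $\epsilon_\rho$ for which this limit exceeds $d_k$ at assignment. Unlike in \cite{source}, $\rho_k$ then stays constant. At the first sampling instant at which all prospective edges satisfy $d_k<d_{\max}$, they are established and receive the nominal limit.

\subsubsection{Robot addition}
A joining robot is attached to one member by one prospective edge. This creates no cycle.

\subsubsection{Robot removal}
Suppose that robot $r$ asks to leave. In each cycle through $r$, the manager drops one of the two edges at $r$. Then $r$ has exactly one neighbor in each of the $n_c$ components of $\GG-r$.

While $r$ has more than one neighbor, the manager groups these neighbors in pairs, leaving at most one unpaired. It waits until each pair is more than $d_{\min}$ apart and assigns a prospective edge to each pair. Once these are established, it drops one of the two edges from each pair to $r$. The only cycles created are edge-disjoint triangles whose edges lie on no other cycle. After $\lceil\log_2n_c\rceil$ such rounds, $r$ is a leaf and departs.

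By contrast, forming all bridging edges before releasing any edge, as in \cite{source}, never gives a cactus when $n_c\ge3$. Indeed, the graph without $r$ is then connected, so any two edges at $r$ lie on a common cycle.

\section{Stability Analysis}
\subsection{Edge-based formulation}
We call $x\in\mathcal I$ \emph{spurious} if $e\ne0$, $\nabla W(x)=0$, and $\nabla^2W(x)$ is positive semidefinite. The first lemma adapts standard arguments for gradient methods \cite{absil,pp}.

\begin{lem}\label{lem:dyn}
Every solution of \eqref{eq:loop} exists for all $t\ge0$ and stays in $\mathcal I\times\RR^{nN}$. If there is no spurious point, then \eqref{eq:loop} is almost globally convergent.
\end{lem}
\begin{proof}
By \eqref{eq:Vdot}, $\tilde v$ is bounded and each $d_k$ stays away from its limits. The sum $\sum_i\tilde v_i$ decays exponentially and is the derivative of $\sum_ix_i$. Hence $z:=(x,\tilde v)$ stays in a compact subset of the domain.

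Let $z^*$ be an accumulation point of the solution. Since $V$ is analytic, the \L{}ojasiewicz inequality gives $C>0$ and $\vartheta\in(0,1)$ with $|V-V(z^*)|^\vartheta\le C|\nabla V|$ near $z^*$. Also, $|\dot z|$ is at most a multiple of $|\nabla V|$, and $-\dot V$ is at least a positive multiple of $|\nabla V|^2$. So a nonconstant solution satisfies $|\dot z|\le-C'\frac{d}{dt}(V-V(z^*))^{1-\vartheta}$ near $z^*$. It therefore has finite length and converges to $z^*=(x^*,0)$, where $\nabla W(x^*)=0$.

Suppose that $H:=\nabla^2W(x^*)$ has a negative eigenvalue. The least eigenvalue of the symmetric matrix
\[
H+s\big(k_1I+(sI+D)^{-1}\big)^{-1}
\]
is negative at $s=0$ and positive for large $s$. So this matrix has a null vector $\zeta\neq0$ for some $s>0$. Then $(\zeta,-(sI+D)^{-1}H\zeta)$ is an eigenvector of the linearization of \eqref{eq:loop}, with eigenvalue $s$.

By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, such an equilibrium has an open neighborhood in which the points whose forward orbit never leaves it lie on a $C^1$ manifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. A solution converging to one of them is on one of the corresponding manifolds at some integer time. The flow maps are local diffeomorphisms, so the initial states of these solutions form a null set. If there is no spurious point, all other solutions satisfy $e\to0$ and $v\to0$.
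\end{proof}

Define the stress, force and transverse projector of edge $k$ by
\[
w_k:=g_k+\frac{B_k'(d_k)}{d_k},\quad F_k:=w_k\delta_k-g_kp_k,
\]
and $P_k:=I-\hat\delta_k\hat\delta_k^\top$. If a variation $\zeta$ of $x$ changes the edge vectors by $\xi_k$, then $\nabla W^\top\zeta=\sum_kF_k^\top\xi_k$. Moreover,
\begin{equation}\label{eq:hess}
\zeta^\top\nabla^2W\zeta=\sum_kw_k|\xi_k|^2\quad\text{if }\xi_k\perp\delta_k\text{ for all }k.
\end{equation}

\begin{lem}\label{lem:edge}
At every $x\in\mathcal I$, each edge satisfies
\begin{equation}\label{eq:edge}
2F_k^\top e_k\ge(w_k+g_k)|e_k|^2 .
\end{equation}
At a spurious point, some edge has $e_k\ne0$ and $w_k\le-g_k$.
\end{lem}
\begin{proof}
We have $2F_k=(w_k+g_k)e_k+(w_k-g_k)(\delta_k+p_k)$. Hence the two sides of \eqref{eq:edge} differ by $(w_k-g_k)(d_k^2-\ell_k^2)$, which is nonnegative by Assumption~\ref{ass:barrier}. At a critical point, the variation $x-x^d$ gives $\sum_kF_k^\top e_k=0$. Thus $\sum_k(w_k+g_k)|e_k|^2\le0$, and the second claim follows.
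\end{proof}

We say that edges $0,\dots,M$ are \emph{in series} if, for suitable orientations, any $\xi_0,\dots,\xi_M$ with zero sum arise from a variation that leaves the other edge vectors unchanged. The edges of a chain are in series, as one sees by moving its interior vertices. So are the edges of a cycle in a cactus: deleting them leaves one component for each vertex of the cycle, and these components can be translated independently.

For a two-dimensional subspace $\Pi\subset\RR^3$ with orthogonal projector $P_\Pi$, and a unit vector $z$, let
\[
f(z):=2-|P_\Pi z|^2\in[1,2].
\]

\begin{lem}\label{lem:series}
Let $n=3$, let $x$ be spurious, and let edges $0,\dots,M$ be in series, with $a:=-w_0>0$. Then their forces have a common value $\lambda$, and $w_k\ge a$ for $1\le k\le M$. Moreover, there is a plane $\Pi$ such that
\begin{align}
\sum_{k=1}^M\frac{|P_k\eta|^2}{w_k}&\le\frac{|P_0\eta|^2}{a}\quad\text{for all }\eta\in\Pi,\label{eq:dual}\\
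\sum_{k=1}^M\frac{f(\hat\delta_k)}{w_k}&\le\frac{f(\hat\delta_0)}{a}.\label{eq:trace}
\end{align}
\end{lem}
\begin{proof}
Take $\xi_k=-\xi_0$ and all other edge variations zero. The first variation gives $F_k=F_0$. If $\xi_0\neq0$ is orthogonal to $\delta_0$ and $\delta_k$, then \eqref{eq:hess} gives $w_k\ge a$.

Let $S:=\sum_{k=1}^MP_k/w_k$, and let $\Pi$ be a plane orthogonal to $S\delta_0$. For $\eta\in\Pi$, take $\xi_0=-S\eta$ and $\xi_k=P_k\eta/w_k$ for $k\ge1$. These vectors sum to zero and are orthogonal to their edges, so \eqref{eq:hess} gives $a|S\eta|^2\le\eta^\top S\eta$. Since $S\eta\perp\delta_0$,
\[
\eta^\top S\eta\le|P_0\eta|\,|S\eta|\le|P_0\eta|\,(\eta^\top S\eta/a)^{1/2}.
\]
This proves \eqref{eq:dual}. Summing it over an orthonormal basis of $\Pi$ gives \eqref{eq:trace}.
\end{proof}

\subsection{Convergence on cactus graphs}
We can now state the main result.

\begin{thm}\label{thm:cactus}
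Let $n=3$ and $\GG$ be a cactus, or let $n=2$ and $\GG$ be a tree. Under Assumptions~\ref{ass:graph} and~\ref{ass:barrier}, for all positive gains, $W$ has no spurious point and \eqref{eq:loop} is almost globally convergent. The same holds with edge-dependent distance limits.
\end{thm}
\begin{proof}
Suppose that $x$ is spurious. By Lemma~\ref{lem:edge}, some edge, labeled $0$, has $e_0\ne0$ and $a:=-w_0\ge g_0$. If it lies on no cycle, deleting it disconnects $\GG$. Translating one side orthogonally to $\delta_0$ then makes \eqref{eq:hess} negative, which is impossible. This settles trees.

Otherwise, $n=3$ and the edge lies on a cycle with edges $0,\dots,M$, oriented cyclically. Take $\lambda$ and $\Pi$ from Lemma~\ref{lem:series}. We show that the first-order conditions force the strict reverse of \eqref{eq:trace}.

\emph{Step 1: a lower bound on $a$.} For $1\le k\le M$, let $c_k:=1/(w_k+g_k)>0$, and let $c:=\sum_{k=1}^Mc_k$. Completing the square in \eqref{eq:edge} gives
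\begin{equation}\label{eq:ballk}
|e_k-c_k\lambda|\le c_k|\lambda|,\qquad 1\le k\le M.
\end{equation}
The errors sum to zero around the cycle, so
\begin{equation}\label{eq:ball0}
|e_0+c\lambda|\le c|\lambda| .
\end{equation}
In particular, $\lambda\ne0$. Squaring \eqref{eq:ball0} and applying \eqref{eq:edge} to edge $0$ yields $|e_0|^2\le-2c\lambda^\top e_0\le c(a-g_0)|e_0|^2$. Hence
\begin{equation}\label{eq:a}
ac\ge1+g_0c .
\end{equation}

\emph{Step 2: alignment with the force.} Let $s_k:=|P_k\lambda|/|\lambda|$ be the sine of the angle between $\delta_k$ and $\lambda$. From $\lambda=(w_k-g_k)\delta_k+g_ke_k$ we get $P_ke_k=P_k\lambda/g_k$. Projecting the vectors in \eqref{eq:ballk} and \eqref{eq:ball0} by $P_k$ and $P_0$ gives $(1/g_k-c_k)s_k\le c_k$ and $(1/g_0+c)s_0\le c$. Therefore
\begin{equation}\label{eq:angles}
s_k\le g_k/w_k\quad(1\le k\le M),\qquad s_0<g_0c .
\end{equation}

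\emph{Step 3: comparison.} The matrix $\hat\delta_k\hat\delta_k^\top-\hat\lambda\hat\lambda^\top$ has eigenvalues $s_k,-s_k,0$. Taking its trace against $P_\Pi$ shows that $|f(\hat\delta_k)-f(\hat\lambda)|\le s_k$. As $f\ge1$, each of $f(\hat\delta_k)$ and $f(\hat\lambda)$ is at most $1+s_k$ times the other. By \eqref{eq:angles},
\[
\sum_{k=1}^M\frac{f(\hat\delta_k)}{w_k}\ge\sum_{k=1}^M\frac{f(\hat\lambda)}{w_k(1+s_k)}\ge c\,f(\hat\lambda).
\]
On the other hand, \eqref{eq:angles} and \eqref{eq:a} give
\[
\frac{f(\hat\delta_0)}a<\frac{(1+g_0c)f(\hat\lambda)}a\le c\,f(\hat\lambda).
\]
This contradicts \eqref{eq:trace}, and Lemma~\ref{lem:dyn} completes the proof. Equality of the distance limits across edges was never used.
\end{proof}

\subsection{Traps on all other graphs}
We now replace $B_k$ by $\mu B_k$ with $\mu$ large. For \eqref{eq:log}, this requires no change of design. Multiplying the target and the distance limits by $s$ multiplies $Q$ by $s^2$ and the barriers by $s^{-2}$ at corresponding configurations, which amounts to taking $\mu=s^{-4}$.

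Let $\mathcal L(x^d):=\{x: d_k=\ell_k\text{ for all }k\}$. This set is compact modulo translations, and $W=Q$ on it.

\begin{lem}\label{lem:stiff}
Let $\mathcal O\subset\RR^{nN}$ be open and invariant under common translations, with $x^d$ outside its closure. Suppose that $y\in\mathcal O\cap\mathcal L(x^d)$ and that $Q>Q(y)$ on $\partial\mathcal O\cap\mathcal L(x^d)$. Then, with barriers $\mu B_k$, system \eqref{eq:loop} has a trap for all sufficiently large $\mu$ and all $k_1,k_2,k_3>0$.
\end{lem}
\begin{proof}
We claim that $W\ge Q(y)+1/\mu$ on $\partial\mathcal O\cap\mathcal I$ for large $\mu$. Otherwise, there are centered counterexamples along a sequence $\mu\to\infty$. They satisfy $B_k(d_k)\to0$, hence $d_k\to\ell_k$. A subsequence converges to a point of $\partial\mathcal O\cap\mathcal L(x^d)$ with $Q\le Q(y)$, a contradiction. By \eqref{eq:Vdot}, the open set $\{x\in\mathcal O\cap\mathcal I,\ V<Q(y)+1/\mu\}$ is then forward invariant. It contains $(x,\tilde v)=(y,0)$, and $|e|$ is bounded away from zero on $\mathcal O$.
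\end{proof}

\begin{thm}\label{thm:converse}
Let $\GG$ be connected and not a cactus if $n=3$, or connected and not a tree if $n=2$. Fix any gains $g_k>0$. There is a nonempty open set of targets with the following property. For any distance limits that make the target admissible and any $B_k$ satisfying Assumption~\ref{ass:barrier}, the barriers $\mu B_k$ produce a trap for all sufficiently large $\mu$.
\end{thm}
\begin{proof}
Let $y$ be the mirror image of $x^d$ in the last coordinate, and let $h(x)$ be the signed volume of the simplex formed by $n+1$ robots, to be chosen. Consider the condition
\begin{equation}\label{eq:lock}
x\in\mathcal L(x^d),\quad Q(x)\le Q(y)\quad\Longrightarrow\quad h(x)\ne0 .
\end{equation}
It implies $h(y)=-h(x^d)\ne0$, and Lemma~\ref{lem:stiff} then applies to $\mathcal O=\{x:h(x)h(x^d)<0\}$.

Condition \eqref{eq:lock} makes sense for all $x^d\in\RR^{nN}$, including those with coincident robots. It is open in $x^d$, because centered counterexamples for a convergent sequence of targets accumulate at a counterexample for the limit. It thus suffices to verify it at one target. All nearby targets with distinct robots then have the required property.

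Let $n=3$. Since two cycles share an edge, there are two vertices joined by three internally disjoint paths. At least two of these paths have interior vertices. Let $\mathcal V_3,\mathcal V_4$ be their interiors, let $\mathcal V_2$ consist of one endpoint, and let $\mathcal V_1$ be the rest of the third path. Add the remaining vertices one at a time, each to a set that contains a neighbor. This partitions $\GG$ into four connected sets, in which $\mathcal V_1$ and $\mathcal V_2$ are adjacent to each other and to both $\mathcal V_3$ and $\mathcal V_4$.

Define $h$ using one robot from each set. In $x^d$, place the robots of the four sets at
\[
(0,0,\epsilon),\quad(0,0,-\epsilon),\quad(1,0,0),\quad(0,1,0),
\]
respectively. Then $Q(y)=O(\epsilon^2)$. If $x\in\mathcal L(x^d)$, each $\mathcal V_j$ occupies a single point $z_j$. With $o:=(z_1+z_2)/2$, the vectors $z_3-o$ and $z_4-o$ are orthogonal to $z_1-z_2\ne0$. If also $Q(x)\le Q(y)$, they are within $O(\epsilon)$ of $(1,0,0)$ and $(0,1,0)$. For small $\epsilon>0$ the three vectors are independent, which proves \eqref{eq:lock}.

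For $n=2$, a cycle yields in the same way a partition into three pairwise adjacent connected sets. Place them at the vertices of a nondegenerate triangle. Then $h\ne0$ on all of $\mathcal L(x^d)$.
\end{proof}

Theorems~\ref{thm:cactus} and~\ref{thm:converse} give the announced characterization. In particular, rings are the only biconnected graphs on $N\ge3$ robots that guarantee almost-global convergence in $\RR^3$ for all targets, limits and barriers.

\subsection{Fixed distance limits}
The targets in Theorem~\ref{thm:converse} may need a large ratio $R$. When $R$ is fixed, long chains exclude traps regardless of how the cycles overlap.

\begin{thm}\label{thm:chains}
Let $n=3$ and $g_k=1$, fix the distance limits, and let $m\ge2$ be an integer. Consider the connected graphs in which every edge lies on a chain of at least $m$ edges.
\begin{enumerate}
\item If $m\ge2R+2$, then on each of them \eqref{eq:loop} is almost globally convergent, for all admissible targets and all barriers satisfying Assumption~\ref{ass:barrier}.
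\item If $m<2R+2$, then one of them has an admissible target such that, for any $B_k$ satisfying Assumption~\ref{ass:barrier}, the barriers $\mu B_k$ produce a trap for all sufficiently large $\mu$.
\end{enumerate}
\end{thm}
\begin{proof}
\emph{Part 1.} Suppose that $x$ is spurious. By Lemma~\ref{lem:edge}, some edge $0$ has $a:=-w_0\ge1$. It lies on a chain with $M\ge2R+1$ further edges, and $M\ge4$ because $R>1$. Apply Lemma~\ref{lem:series}, and set $K:=aM\ge4$ and $\Lambda_k:=|\lambda|/d_k$.

For $1\le k\le M$ we have $w_k\ge1$, so $d_k\ge\ell_k$ and
\begin{equation}\label{eq:stretch}
|w_k\delta_k-\lambda|=\ell_k\le d_k .
\end{equation}
Moreover, $|\lambda|=|a\delta_0+p_0|<2a\,d_{\max}$. Hence
\begin{equation}\label{eq:wbound}
w_k\le1+\Lambda_k<1+2aR\le K .
\end{equation}

We first note that $w_k<6/5$ implies $\Lambda_k>1$. Otherwise $w_j\le1+\Lambda_j<1+R\le(M+1)/2$ for all $1\le j\le M$, and
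\[
\sum_{j=1}^M\frac1{w_j}>\frac56+\frac{2(M-1)}{M+1}\ge\frac56+\frac65>2,
\]
contrary to \eqref{eq:trace}. Together with \eqref{eq:wbound}, this also shows that $\lambda\ne0$.

Fix $k\ge1$, omit the index, and let $\theta$ be the angle between $\delta$ and $\lambda$. Squaring \eqref{eq:stretch} gives
\begin{equation}\label{eq:cos}
\cos\theta\ge\frac{\Lambda^2+w^2-1}{2w\Lambda}.
\end{equation}
We claim that $\cos^2\theta>w/K$, and distinguish three cases.

If $w<6/5$, then $\Lambda>1>w^2-1$. So \eqref{eq:cos} gives $\cos\theta>w/2$, and $w^2/4\ge w/K$.

If $6/5\le w\le K-1/2$, minimizing \eqref{eq:cos} over $\Lambda$ gives $\cos^2\theta\ge1-w^{-2}$. The concave function $1-w^{-2}-w/K$ is positive at both ends of this interval, because $K\ge4$.

If $w>K-1/2$, then $w\Lambda\ge w(w-1)>2K$. By \eqref{eq:cos} and \eqref{eq:wbound},
\[
1-\cos\theta\le\frac{1-(w-\Lambda)^2}{2w\Lambda}\le\frac{1+\Lambda-w}{w\Lambda}<\frac{K-w}{2K},
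\]
so that $\cos^2\theta\ge2\cos\theta-1>w/K$.

Now choose a unit vector $\eta\in\Pi$ orthogonal to $\lambda$. Then $|P_k\eta|^2\ge\cos^2\theta_k$. By the claim, the left side of \eqref{eq:dual} exceeds $M/K=1/a$, a contradiction. Lemma~\ref{lem:dyn} concludes Part 1.

\emph{Part 2.} Let $M:=m-1$, and choose $\ell\in(1,R)$ with $M<2\ell+1$. We use edges of lengths $1$ and $\ell$. The geometric hypotheses of Lemma~\ref{lem:stiff} are invariant under scaling, so we may assume $d_{\min}<1<\ell<d_{\max}$. For $a>1$ and $0<\epsilon<\ell$, put
\begin{gather*}
b:=(\sqrt{\ell^2-\epsilon^2},0,0),\qquad z:=(0,0,\epsilon),\\
\lambda:=-(a+1)b+(a-1)z .
\end{gather*}
As $(a,\epsilon)\to(1,0)$ we have $|\lambda|\to2\ell$. We can therefore fix $a$ and $\epsilon$ with
\begin{equation}\label{eq:margin}
1+|\lambda|>aM .
\end{equation}

We first build a \emph{core}, in which four chains join four anchor robots to one hub. Edge vectors point toward the hub, which is at $z$ in the target $x^d$ and at $-z$ in a second configuration $y$.
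\begin{itemize}
\item Chain $0$ has a first edge equal to $b+z$ in $x^d$ and to $b-z$ in $y$. Its other $M$ edges equal $\hat\lambda$ in both.
\item Chain $j\in\{1,2,3\}$ has $q\ge m$ edges, equal to $(\sigma t_j+z)/q$ in $x^d$ and to $(\sigma t_j-z)/q$ in $y$. Here $\sigma:=\sqrt{q^2-\epsilon^2}$, and the $t_j$ are horizontal unit vectors at $120^\circ$ to each other.
\end{itemize}
The anchor positions and all edge lengths agree in $x^d$ and $y$. The linear equations
\begin{equation}\label{eq:nu}
\sum_{j=1}^3\nu_j=a-1-\frac3q,\qquad \sigma\sum_{j=1}^3\nu_jt_j=(a+1)b
\end{equation}
have a unique solution, and $\nu_j\to(a-1)/3$ as $q\to\infty$. Fix $q$ so large that all $\nu_j>0$.

Let $Q_c$ be the part of $Q$ carried by the core. Set $\omega_k=-a$ on the first edge of chain $0$, $\omega_k=1+|\lambda|$ on its other edges, and $\omega_k=q\nu_j$ on chain $j$. With the anchors fixed, consider the Lagrangian $Q_c+\frac12\sum_k(\omega_k-1)(d_k^2-\ell_k^2)$. At $y$, its edge forces $\omega_k\delta_k-p_k$ are constant along each chain and, by \eqref{eq:nu}, balance at the hub. So it is stationary at $y$, with Hessian form $\sum_k\omega_k|\xi_k|^2$.

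Take a nonzero variation with $\xi_k\perp\delta_k$ for all $k$. The hub moves orthogonally to the three independent vectors $\sigma t_j-z$, so it does not move. On chain $0$ we then have $|\xi_0|^2\le M\sum_{k=1}^M|\xi_k|^2$, and \eqref{eq:margin} makes the form positive. A feasible stationary point of a Lagrangian whose Hessian is positive definite on the linearized constraints is a strict local minimizer \cite[Thm.~12.6]{nw}. Hence $y$ is a strict local minimizer of $Q_c$ for fixed anchors and edge lengths.

It remains to hold the anchors in place. Join anchor $0$ to each other anchor by $J$ new chains of $q'$ unit edges, placed identically in $x^d$ and $y$. Here $q'\ge m$ is fixed and exceeds the distances between anchors. Measure positions relative to anchor $0$, and let $A$ be the sum of the squared position errors of the other anchors. By the Cauchy--Schwarz inequality,
\[
Q\ge Q_c+\frac{J}{2q'}A,\qquad Q(y)=Q_c(y).
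\]
Let $\mathcal O$ consist of the configurations whose core is at distance less than $\tau$ from that of $y$, where $\tau<2\epsilon$ is small. The cores at distance exactly $\tau$ that have the prescribed lengths and satisfy $Q_c\le Q_c(y)$ form a compact set, independent of $J$. Strict minimality gives $A>0$ on this set. For large $J$, therefore, $Q>Q(y)$ on $\partial\mathcal O\cap\mathcal L(x^d)$, and Lemma~\ref{lem:stiff} applies.
\end{proof}

\subsection{Convergence under topology switching}
We return to the manager of Section~\ref{sec:manager}. A \emph{mode} consists of the graph, prospective edges included, and the values $\rho_k$.

\begin{ass}\label{ass:modes}
The initial graph is a cactus and the initial configuration is admissible. Each mode that can occur is assigned fixed gains, a target and barriers. In the target, all edges are shorter than $d_{\max}$ and all pairs of robots are more than $d_{\min}$ apart. The barriers satisfy Assumption~\ref{ass:barrier}, with upper limit $d_{\max}+\rho_k$ on prospective edges.
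\end{ass}

The \emph{initial data} consist of the initial state of the team and, for each joining robot, its velocity and its position relative to its neighbor when their edge is assigned. This relative position has norm greater than $d_{\min}$.

\begin{prop}
Let $n=3$, let Assumption~\ref{ass:modes} hold, and fix a finite list of arrivals and departures that always leaves at least two robots. The established graph stays connected and its edges satisfy the nominal constraints. For almost all initial data, every request is completed in finite time and the team converges to the last target.
\end{prop}
\begin{proof}
Edges are dropped only from cycles of established edges or together with a departing leaf. Each switch occurs at a configuration that is admissible for the new mode. With Lemma~\ref{lem:dyn}, this gives the first claim.

There are countably many finite sequences of modes and switching instants. Fix one. The initial data for which all its switches are admissible form an open set. On this set, the state at the start of the last mode is obtained from the data by flow maps, smooth changes of variables and coordinate projections. This map is a submersion, so the preimage of the exceptional null set in Theorem~\ref{thm:cactus} is null.

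Outside the union of these preimages, the team converges to the target of every mode it enters, unless the manager interrupts. Each condition for which the manager waits consists of strict distance inequalities that hold at the current target. It is therefore met at some sampling instant.
\end{proof}

\section{A Numerical Example}
We give a trap that can be checked by hand. As in \cite{source}, take the barrier \eqref{eq:log}, $g_k=1$, $d_{\min}=0.45$, $d_{\max}=1.65$ and $k_1=0.3$; the gains $k_2,k_3>0$ are arbitrary. Four robots have all edges except $(3,4)$, which is the smallest connected graph that is not a cactus. The target is
\[
x^d_{1,2}=(0,0,\pm0.25),\ \ x_3^d=(1.63,0,0),\ \ x_4^d=(0,1.63,0).
\]
The four long edges have $\ell_k^2=2.7194$. They are within $1$~mm of the range limit, which makes \eqref{eq:log} stiff without any rescaling.

Let $z:=x_1-x_2$, $o:=(x_1+x_2)/2$ and $Y:=[\,x_3-o\ \ x_4-o\,]$. Then $Q=|z-z^d|^2+|Y-Y^d|_F^2$. If $W\le1.37$, the smaller singular value of $Y$ is at least $1.63-\sqrt{1.37}>0.45$.

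Suppose, in addition, that the robots are coplanar. Then $z$ lies in the range of $Y$, so $|Y^\top z|>0.45^2$. The entries of $2Y^\top z$ are $|x_j-x_2|^2-|x_j-x_1|^2$ for $j=3,4$, and one of them exceeds $0.286$ in absolute value. Hence some long edge has $d_k^2<1.65^2-0.286<2.44$. By monotonicity, its barrier exceeds
\[
161.2\ln\frac{2.44\cdot2.5169}{2.7194\cdot2.2375}-0.015\ln\frac{0.2825}{0.0031}>1.42,
\]
a contradiction. So the orientation of the tetrahedron cannot change while $V<1.37$.

Now start the team at rest in the target, with robots $1$ and $2$ exchanged. The orientation is reversed, $W=1$ and $|\nabla W|^2=8$, so $V=1+4k_1^2=1.36$. This state lies in a trap.

A safe path to the target nevertheless exists. Turn robot $4$ by half a turn about the vertical axis, away from robot $3$. Then turn the whole team by half a turn about the first coordinate axis. All edges keep their desired lengths and no two robots collide. The obstruction thus comes from the potential, and not from the admissible set.

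\section{CONCLUSIONS}
For the BLF controller considered here, cactus graphs in $\RR^3$ and trees in $\RR^2$ are exactly the topologies that guarantee almost-global convergence for all targets, distance limits and barriers. With unit gains and fixed limits in $\RR^3$, chains of at least $2R+2$ edges give the same guarantee, and this bound is exact. A formation manager can stay within the cactus class by bridging the neighbors of a departing robot in pairs. Our switching result keeps the relaxations $\rho_k$ constant. It does not cover the contracting relaxation of \cite{source}, and none of our results enforces collision avoidance between robots that are not neighbors.

\end{document}
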